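\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{{\cal A}}
\newcommand{\B}{{\cal B}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\DeclareMathOperator*{\Min}{Min}
\DeclareMathOperator*{\Max}{Max}
\DeclareMathOperator{\co}{co}

\title{Linear vector optimization duality via one elementary separation lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} We give a short proof of the duality theorem of Bo\c t, Grad and Wanka: for every nontrivial pointed closed convex ordering cone, the minimal values of the classical linear vector optimization problem are exactly the maximal values of its vector dual. Strong and converse duality each follow from one separation of a finitely generated cone from a compact convex set, carried out in the product of the objective and constraint spaces. The proof needs no scalar linear programming duality, no recession cones, no closedness of the upper image and no separate treatment of infeasibility. The proper efficiency of all efficient solutions, an ingredient of the original proof, becomes a corollary.

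\section{Introduction and preliminaries}

Vectors are columns, $\|\cdot\|$ is the Euclidean norm, $\R^n_+$ is the \textit{nonnegative orthant} and $\co$ stands for the \textit{convex hull}. The \textit{dual cone} of a cone $C\subseteq\R^p$ is $C^*=\{y\in\R^p: y^Tc\geq 0\ \forall c\in C\}$. Throughout, $K\subseteq\R^k$ is a closed convex cone with $K\neq\{0\}$ which is \textit{pointed}, i.e. $K\cap(-K)=\{0\}$. It need not be polyhedral and its interior may be empty. We put
$$K^{*0}=\{\lambda\in\R^k:\lambda^Te>0\ \forall e\in K\setminus\{0\}\}$$
and write $v\leq_K w$ when $w-v\in K\setminus\{0\}$. For $M\subseteq\R^k$, the set $\Min(M,K)$ of \textit{minimal elements} consists of those $d\in M$ for which no $w\in M$ satisfies $w\leq_K d$. The set of \textit{maximal elements} is $\Max(M,K)=\Min(M,-K)$.

Apart from linear algebra and basic topology, we use two textbook facts. The convex hull of a compact subset of $\R^p$ is compact (see \cite[Theorem 17.2]{R}). A nonempty closed convex set $W\subseteq\R^p$ has an element $y$ of least norm, and $y^Tw\geq\|y\|^2$ for all $w\in W$.

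\medskip
Given $L\in\R^{k\times n}$, $A\in\R^{m\times n}$ and $b\in\R^m$, the \textit{classical linear vector optimization problem} reads
$$(P)\quad \Min_{x\in\A}Lx,\qquad \A=\{x\in\R^n_+:Ax=b\}.$$
For $K=\R^k_+$, duality for such problems goes back to Gale, Kuhn and Tucker \cite{GKT} and to Isermann \cite{I78}. Isermann's dual has the objective $Ub$ and can fail when $b=0$. This defect is absent from Jahn's Lagrange-type dual \cite{J}, which for $(P)$ becomes
$$(D^L)\quad \Max_{(\lambda,z,v)\in\B^L}h^L(\lambda,z,v),\qquad h^L(\lambda,z,v)=v,$$
where
$$\B^L=\{(\lambda,z,v)\in K^{*0}\times\R^m\times\R^k:\lambda^Tv\leq z^Tb,\ L^T\lambda-A^Tz\in\R^n_+\}.$$
It is also absent from the set-valued dual of Hamel, Heyde, L\"ohne, Tammer and Winkler \cite{H}. Comparisons of the various duals can be found in \cite{DVO,Luc}.

Bo\c t, Grad and Wanka \cite{BGW} studied, for general $K$, the dual
$$(D)\quad \Max_{(\lambda,U,v)\in\B}h(\lambda,U,v),\qquad h(\lambda,U,v)=Ub+v,$$
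where
$$\B=\{(\lambda,U,v)\in K^{*0}\times\R^{k\times m}\times\R^k:\lambda^Tv=0,\ (L-UA)^T\lambda\in\R^n_+\}.$$
Their main result consists of weak, strong and converse duality for $(P)$ and $(D)$, summarized in \cite[Corollary 1]{BGW} as
$$\Min(L(\A),K)=\Max(h(\B),K).$$

In Section 2 we prove this result under the same hypotheses, without using any statement from \cite{BGW} or \cite{H}, and then derive its companions on proper efficiency and on the existence of solutions. In Section 3 we treat $(D^L)$ and explain which ideas come from earlier work and which steps have been removed.

\section{Duality statements for $(P)$ and $(D)$}

A point $\bar x\in\A$ is an \textit{efficient solution} to $(P)$ if $L\bar x\in\Min(L(\A),K)$. It is \textit{properly efficient (in the sense of linear scalarization)} if it minimizes $x\mapsto\lambda^TLx$ over $\A$ for some $\lambda\in K^{*0}$. A point of $\B$ is an \textit{efficient solution} to $(D)$ if its image under $h$ lies in $\Max(h(\B),K)$.

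We need the following classical lemma, which for a singleton $Q$ is Farkas' lemma. Its standard proof is included for completeness (see \cite{Ka} for a related argument and references).

\medskip
{\bf Lemma 1.} {\it Let $M\in\R^{p\times r}$ and $C=M(\R^r_+)$. Then $C$ is closed. If $Q\subseteq\R^p$ is a nonempty compact convex set disjoint from $C$, there is $y\in C^*$ with $y^Tq<0$ for all $q\in Q$.}

\medskip
{\bf Proof.} Write $c\in C$ as $Mx$, with $x\in\R^r_+$ of minimal support. The columns of $M$ indexed by this support are linearly independent. Otherwise $Mu=0$ for some $u$ that vanishes off the support and has a positive entry, and $x-tu$ with $t=\min\{x_j/u_j:u_j>0\}$ would be a nonnegative representation with smaller support. Thus $C$ is a finite union of images of orthants under injective linear maps, so it is closed.

Hence $C-Q$ is a nonempty closed convex set not containing $0$. Its element $y$ of least norm satisfies $y^T(c-q)\geq\|y\|^2>0$ for all $c\in C$ and $q\in Q$. Taking $c=0$ gives $y^Tq<0$. Replacing $c$ by $tc$ and letting $t\to+\infty$ gives $y^Tc\geq0$.\eop

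We describe the ordering by means of the nonempty compact convex set
$$S=\co\{e\in K:\|e\|=1\}\subseteq K.$$
One has $0\notin S$, since each term of a vanishing sum of elements of $K$ lies in $K\cap(-K)=\{0\}$. As every element of $K\setminus\{0\}$ has a positive multiple in $S$,
\begin{equation}\label{e1}
\lambda\in K^{*0}\iff \lambda^Ts>0\ \ \forall s\in S.
\end{equation}
Because $S$ is compact, \eqref{e1} shows that \textit{$K^{*0}$ is open}.

The matrices $L$ and $A$ enter through the finitely generated cone
$$G=\{(Lx,-Ax):x\in\R^n_+\}\subseteq\R^k\times\R^m,$$
whose dual cone is $G^*=\{(\lambda,z):L^T\lambda-A^Tz\in\R^n_+\}$. By definition, $d\in L(\A)$ if and only if $(d,-b)\in G$. The dual values are described by $G^*$.

\medskip
{\bf Lemma 2.} {\it A vector $d\in\R^k$ lies in $h(\B)$ if and only if there is $(\lambda,z)\in G^*$ with $\lambda\in K^{*0}$ and $\lambda^Td=z^Tb$.}

\medskip
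{\bf Proof.} ``$\Rightarrow$'' If $d=Ub+v$ with $(\lambda,U,v)\in\B$, take $z=U^T\lambda$.

``$\Leftarrow$'' Put $U=\lambda z^T/\|\lambda\|^2$ and $v=d-Ub$. Then $U^T\lambda=z$ and $\lambda^Tv=\lambda^Td-z^Tb=0$, so $(\lambda,U,v)\in\B$ and $h(\lambda,U,v)=d$.\eop

We now prove the three duality statements, which are \cite[Theorems 2--4]{BGW}.

\medskip
{\bf Theorem 1.} (weak duality) {\it The relation $Lx\leq_K Ub+v$ fails for all $x\in\A$ and $(\lambda,U,v)\in\B$. In particular, every element of $L(\A)\cap h(\B)$ is minimal in $L(\A)$ and maximal in $h(\B)$.}

\medskip
{\bf Proof.} From $Ax=b$ and $\lambda^Tv=0$ we get
\begin{equation}\label{e2}
\lambda^T(Ub+v-Lx)=-x^T(L-UA)^T\lambda\leq0.
\end{equation}
Since $\lambda\in K^{*0}$, this excludes $Ub+v-Lx\in K\setminus\{0\}$.\eop

{\bf Theorem 2.} (strong duality) {\it For every efficient solution $\bar x$ to $(P)$ there is an efficient solution $(\bar\lambda,\bar U,\bar v)$ to $(D)$ with $L\bar x=\bar Ub+\bar v$.}

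\medskip
{\bf Proof.} Let $d=L\bar x$. By Theorem 1 it suffices to show that $d\in h(\B)$. The finitely generated cone
$$C=\{(Lx-td,\ tb-Ax):x\in\R^n_+,\ t\geq0\}$$
does not meet $(-S)\times\{0\}$. Indeed, if $Ax=tb$ and $Lx-td=-s$ with $x\in\R^n_+$, $t\geq0$ and $s\in S$, then $x'=(\bar x+x)/(1+t)$ lies in $\A$ and $Lx'=d-s/(1+t)\leq_K d$, contrary to the efficiency of $\bar x$.

Lemma 1 provides $(\lambda,z)$ with $\lambda^Ts>0$ for all $s\in S$ and
$$\lambda^T(Lx-td)+z^T(tb-Ax)\geq0\quad\forall x\in\R^n_+\ \forall t\geq0.$$
By \eqref{e1}, $\lambda\in K^{*0}$. Taking $t=0$ gives $(\lambda,z)\in G^*$. The choices $(x,t)=(\bar x,0)$ and $(x,t)=(0,1)$ give $\lambda^Td\geq z^Tb$ and $\lambda^Td\leq z^Tb$, respectively. Hence $d\in h(\B)$ by Lemma 2.\eop

{\bf Theorem 3.} (converse duality) {\it For every efficient solution $(\bar\lambda,\bar U,\bar v)$ to $(D)$ there is an efficient solution $\bar x$ to $(P)$ with $L\bar x=\bar Ub+\bar v$.}

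\medskip
{\bf Proof.} Let $d=\bar Ub+\bar v$ and choose $(\lambda,z)$ for $d$ as in Lemma 2. By Theorem 1 it suffices to show that $d\in L(\A)$.

If this fails, then $(d,-b)\notin G$, and Lemma 1 provides $(\mu,w)\in G^*$ with $\mu^Td<w^Tb$. Since $K^{*0}$ is open, for small $\varepsilon>0$ the pair $(\lambda',z')=(\lambda,z)+\varepsilon(\mu,w)\in G^*$ satisfies
$$\lambda'\in K^{*0}\quad\mbox{and}\quad z'^Tb-\lambda'^Td=\varepsilon(w^Tb-\mu^Td)>0.$$
Fix $s\in S$. As $\lambda'^Ts>0$, there is $\tau>0$ with $\lambda'^T(d+\tau s)=z'^Tb$. Then $d+\tau s\in h(\B)$ by Lemma 2. But $d\leq_K d+\tau s$, contrary to the maximality of $d$.\eop

Theorems 1--3 together give the main result.

\medskip
{\bf Corollary 1.} {\it $\Min(L(\A),K)=L(\A)\cap h(\B)=\Max(h(\B),K)$.}

\medskip
The next statement is \cite[Theorem 1]{BGW}, due to Isermann \cite{I74} for $K=\R^k_+$.

\medskip
{\bf Corollary 2.} {\it All efficient solutions to $(P)$ are properly efficient.}

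\medskip
{\bf Proof.} For an efficient $\bar x$, take $(\bar\lambda,\bar U,\bar v)$ from Theorem 2. Then \eqref{e2} reads $\bar\lambda^TL\bar x\leq\bar\lambda^TLx$ for all $x\in\A$.\eop

The existence results \cite[Theorems 5 and 6]{BGW} are contained in the following statement.

\medskip
{\bf Theorem 4.} {\it Each of $(P)$ and $(D)$ has an efficient solution if and only if both $\A$ and $\B$ are nonempty.}

\medskip
{\bf Proof.} ``$\Rightarrow$'' This is immediate from Corollary 1.

``$\Leftarrow$'' Take $x\in\A$ and $(\lambda,U,v)\in\B$, and put $c=\min_{s\in S}\lambda^Ts>0$. Since $G$ is closed, so is $L(\A)$. Thus $T=L(\A)\cap(Lx-K)$ is nonempty and closed. It is also bounded, because by the definition of $c$ and by \eqref{e2} every $y\in T$ satisfies
$$c\|Lx-y\|\leq\lambda^T(Lx-y)\leq\lambda^T(Lx-Ub-v).$$
Let $d$ minimize $y\mapsto\lambda^Ty$ over $T$. Any $y\in L(\A)$ with $y\leq_K d$ would lie in $T$ and satisfy $\lambda^Ty<\lambda^Td$. Hence $d\in\Min(L(\A),K)=\Max(h(\B),K)$.\eop

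\section{Comparisons to $(D^L)$ and to earlier proofs}

Lemma 2 shows that $(D)$ and $(D^L)$ differ only in having an equality in place of an inequality. This yields duality for $(D^L)$, including \cite[Theorems 7 and 9]{BGW}, with no further separation.

\medskip
{\bf Theorem 5.} {\it One has $h^L(\B^L)=h(\B)-K$ and $\Max(h^L(\B^L),K)=\Min(L(\A),K)$.}

\medskip
{\bf Proof.} Fix $s\in S$. If $(\lambda,z,v)\in\B^L$, then $\lambda^T(v+\tau s)=z^Tb$ for some $\tau\geq0$, so $v\in h(\B)-K$ by Lemma 2. Conversely, if $(\lambda,z)$ corresponds to $d\in h(\B)$ as in Lemma 2, then $(\lambda,z,d-e)\in\B^L$ for all $e\in K$.

A maximal element of $h(\B)-K$ must belong to the subset $h(\B)$, and it is maximal there. A maximal element $d$ of $h(\B)$ remains maximal in $h(\B)-K$, since $d\leq_K d'-e$ with $e\in K$ implies $d\leq_K d'$ by the pointedness and convexity of $K$. Now apply Corollary 1.\eop

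{\it Remark 1.} In \cite{BGW}, strong duality rests on three results: the polyhedrality of $L(\A)$, the separation lemma \cite[Lemma 2.2(i)]{H}, which supplies $\lambda$, and scalar linear programming duality, which supplies the multiplier of $Ax=b$. In Theorem 2 both vectors are components of a single separating functional.

\medskip
{\it Remark 2.} The proof of converse duality in \cite{BGW} first excludes $\A=\emptyset$ by Farkas' lemma. It then shows that $L(\A)+K$ is closed, using recession cones and a Farkas-type lemma, and separates $d$ from this set by some $\gamma\in K^*$. Next it combines $\gamma$ with $\bar\lambda$ under explicit estimates, and finally it applies scalar linear programming duality.

Two observations reduce these steps to one use of Farkas' lemma. First, the separating vector $\mu$ need not lie in $K^*$, because $K^{*0}$ is open, so the set $L(\A)+K$ never has to be considered. Second, a certificate of infeasibility for the whole system $Lx=d$, $Ax=b$, $x\in\R^n_+$ already contains the required multiplier $w$, and it exists whether or not $\A$ is empty.

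\medskip
{\it Remark 3.} Several of the ideas used above are not new. For orthant orderings, the method of homogenizing, applying a theorem of the alternative and adding the resulting vector to a given feasible one goes back, as we recall it, to Gale, Kuhn and Tucker \cite{GKT}. We regard this as the closest precursor of our argument. The set $S$ and the openness of $K^{*0}$ allow us to dispense with a finite description of $K$.

Separating a finitely generated cone from a compact set that generates $K$ is a known way of finding scalarizing weights in the objective space, see for instance \cite[Lemma 3.1]{Luan} for polyhedral $K$. The weak duality computation, the passage between $U$ and $z$ through a matrix of rank at most one, the idea of mixing $\bar\lambda$ with a separating vector, and the final move along $K$ onto a hyperplane of dual values all appear in \cite{BGW}.

\section{Conclusions}

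For every nontrivial pointed closed convex cone $K$ and all data $L$, $A$ and $b$, including $b=0$ and infeasible problems, we have proved that
$$\Min(L(\A),K)=L(\A)\cap h(\B)=\Max(h(\B),K)=\Max(h^L(\B^L),K).$$
Each of the two nontrivial inclusions in Corollary 1 takes one application of Lemma 1. For strong duality the cone $G-\R_+(d,-b)$ is separated from $(-S)\times\{0\}$, and for converse duality the cone $G$ is separated from the point $(d,-b)$.

\end{document}
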